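# A Short Proof of the Strong Consistency of Generalized S-Estimators for Data Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multivariate data often contain both outliers and missing entries. The generalized S-estimator (GSE) of Danilov, Yohai and Zamar (2012) is designed for such data, and its main theoretical property is strong consistency for location and, up to a scalar factor, for scatter. We give a short proof of this theorem under its original hypotheses. The data are missing completely at random, every pair of variables can be observed together, the loss is bounded, continuous and monotone, and the initial scatter estimator has a positive definite limit. Each marginal population criterion has the true parameters as its only minimizer at every scale, and the scalar factor is well defined. The proof treats squared Mahalanobis distances as vectors in the space of quadratic polynomials. It uses only the ordinary strong law of large numbers, dominated convergence and the Bolzano–Weierstrass theorem, and it does not require a density.

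## 1 Introduction

A bounded loss function protects an estimator of location and scatter against outliers, but it makes consistency harder to prove. The criterion stays bounded when the center escapes to infinity or the scatter matrix degenerates, and most of the work goes into excluding these possibilities.

Davies (1987) proved the consistency of S-estimators for complete data, and Lopuhaä (1989) studied the continuity of the corresponding functionals. Lopuhaä, Gares and Ruiz-Gazen (2022) extended the latter approach to structured covariance matrices. They assume that thin strips have small probability and then bound, in turn, the smallest eigenvalue, the largest eigenvalue and the location. In linear regression, Fasano et al. (2012) obtained consistency under a bound on the probability of hyperplanes.

Danilov, Yohai and Zamar (2012), henceforth DYZ, introduced the *generalized S-estimator* (GSE) for incomplete data and established its strong consistency in their Theorem 3. Theirs is the only proof of that theorem known to us. It rests on six lemmas: one on strips, three on eigenvalues and location, a uniform law on compact sets from Muler and Yohai (2002), and a three-part separation lemma. It also uses two lemmas of Marazzi, Villar and Yohai (2009). Agostinelli et al. (2015) later allowed the missingness to depend on the data, but only when the fraction of complete cases tends to one.

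In this paper we prove the theorem of DYZ from two short lemmas, both proved in full. The simplification has three sources.

1. A squared Mahalanobis distance is a quadratic polynomial. When the determinant is fixed, every kind of degeneration means that the norm of this polynomial tends to infinity. One division by the norm replaces the four lemmas on strips, eigenvalues and location.
2. We need the law of large numbers only along convergent sequences of polynomials. Since the loss is monotone, this follows from the ordinary strong law, and no uniform law has to be imported.
3. The separation lemma of DYZ assumes a bound on the probability of hyperplanes, which is automatic when there is a density. We obtain the required bound for any distribution satisfying their uniqueness assumption, by applying that assumption at two scales.

From DYZ we keep the overall plan: compare the missingness patterns one at a time, assemble the shape, and find the size last. Adding limit points to the parameter space goes back to Wald (1949), and normalizing a divergent parameter is a familiar device in regression. Kent and Tyler (1991) merged location and scatter into a single quadratic form. Our Lemma 1 is close to a lemma of Yohai used by Agostinelli et al. (2015), and its proof is the bracketing argument of Blum (1955) and DeHardt (1971).

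Section 2 fixes the notation and Section 3 recalls the estimator. Section 4 states the assumptions and the theorem. All proofs are in Section 5.

## 2 Notation

Let $(\mathbf x_i,\mathbf u_i)$, $i\ge1$, be independent copies of a pair in $R^p\times\{0,1\}^p$. The vector $\mathbf x_i$ has distribution $F_0$, and its $j$th entry is observed when $u_{ij}=1$. The data are *missing completely at random*, meaning that $\mathbf u_i$ is independent of $\mathbf x_i$. Cases with no observed entry are omitted from all sums.

For a pattern $\mathbf u$, let $p(\mathbf u)$ be its number of ones, $\lambda_{\mathbf u}=P(\mathbf u_1=\mathbf u)$ and $n_{\mathbf u}=\#\{i\le n:\mathbf u_i=\mathbf u\}$. Let $U$ be the set of nonzero patterns with $\lambda_{\mathbf u}>0$.

A superscript $(\mathbf u)$ selects the subvector or principal submatrix indexed by the ones of $\mathbf u$. Scatter matrices are symmetric and positive definite, $|\cdot|$ is the determinant, and

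$$
\boldsymbol\Sigma^{*(\mathbf u)}=\frac{\boldsymbol\Sigma^{(\mathbf u)}}{|\boldsymbol\Sigma^{(\mathbf u)}|^{1/p(\mathbf u)}},
\qquad
d(\mathbf y,\boldsymbol\mu,\mathbf V)=(\mathbf y-\boldsymbol\mu)'\mathbf V^{-1}(\mathbf y-\boldsymbol\mu).
$$

## 3 Generalized S-estimators

Fix a loss function $\rho$, positive constants $c_1,\dots,c_p$ and an initial scatter estimator $\widehat{\boldsymbol\Omega}_n$. The constants are usually calibrated at the normal model, so that

$$
E\rho(\mathbf Z'\mathbf Z/c_k)=\tfrac12,\qquad \mathbf Z\sim N(\mathbf 0,\mathbf I_k),\quad 1\le k\le p. \tag{1}
$$

The generalized scale $S_n^*(\mathbf m,\boldsymbol\Sigma)$ is a solution $s>0$ of

$$
\sum_{i=1}^n c_{p(\mathbf u_i)}\,
\rho\left(\frac{d(\mathbf x_i^{(\mathbf u_i)},\mathbf m^{(\mathbf u_i)},\boldsymbol\Sigma^{*(\mathbf u_i)})}
{s\,c_{p(\mathbf u_i)}\,|\widehat{\boldsymbol\Omega}_n^{(\mathbf u_i)}|^{1/p(\mathbf u_i)}}\right)
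=\frac12\sum_{i=1}^n c_{p(\mathbf u_i)}. \tag{2}
$$

If there is no solution, we set $S_n^*=0$. Under Assumption A below, the left side of (2) is then smaller than the right side for every $s>0$.

Let $(\widehat{\mathbf m}_n,\widetilde{\boldsymbol\Sigma}_n)$ minimize $S_n^*$, and let $\widehat s_n$ be a solution $t>0$ of

$$
\sum_{i=1}^n c_{p(\mathbf u_i)}\,
\rho\left(\frac{d(\mathbf x_i^{(\mathbf u_i)},\widehat{\mathbf m}_n^{(\mathbf u_i)},\widetilde{\boldsymbol\Sigma}_n^{(\mathbf u_i)})}
{t\,c_{p(\mathbf u_i)}}\right)
=\frac12\sum_{i=1}^n c_{p(\mathbf u_i)}. \tag{3}
$$

The GSE is $(\widehat{\mathbf m}_n,\widehat{\boldsymbol\Sigma}_n)$, where $\widehat{\boldsymbol\Sigma}_n=\widehat s_n\widetilde{\boldsymbol\Sigma}_n$. When there are several solutions or minimizers, any of them may be used. Multiplying $\widetilde{\boldsymbol\Sigma}_n$ by a positive number does not affect (2) and divides the solutions of (3) by that number. We may therefore normalize $\widetilde{\boldsymbol\Sigma}_n$ freely without changing $\widehat{\boldsymbol\Sigma}_n$.

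## 4 Consistency of GSE

We work under the following assumptions.

**Assumption A.** The loss $\rho:[0,\infty)\to[0,1]$ is continuous and non-decreasing, with $\rho(0)=0$ and $\rho(t)\to1$ as $t\to\infty$.

**Assumption B.** For all $j,l\in\{1,\dots,p\}$, some $\mathbf u\in U$ has $u_j=u_l=1$.

**Assumption C.** There is a pair $(\mathbf m_0,\boldsymbol\Sigma_0)$ with the following property. For each $\mathbf u\in U$ and $c>0$, the function

$$
(\boldsymbol\mu,\mathbf V)\mapsto E\rho\big(d(\mathbf x_1^{(\mathbf u)},\boldsymbol\mu,\mathbf V)/c\big),\qquad |\mathbf V|=1,
$$

attains its minimum at $(\mathbf m_0^{(\mathbf u)},\boldsymbol\Sigma_0^{*(\mathbf u)})$ and nowhere else.

These are the assumptions of DYZ, except that we do not require $\rho$ to increase strictly at zero and we impose C only on patterns that occur. For elliptical models with a strictly decreasing density generator, DYZ obtain C from Davies (1987).

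Put $w_{\mathbf u}=\lambda_{\mathbf u}c_{p(\mathbf u)}/\sum_{\mathbf v\in U}\lambda_{\mathbf v}c_{p(\mathbf v)}$ and

$$
K(t)=\sum_{\mathbf u\in U}w_{\mathbf u}\,
E\rho\left(\frac{d(\mathbf x_1^{(\mathbf u)},\mathbf m_0^{(\mathbf u)},\boldsymbol\Sigma_0^{(\mathbf u)})}{t\,c_{p(\mathbf u)}}\right),\qquad t>0. \tag{4}
$$

**Theorem 1** (DYZ, Theorem 3). *In the setting of Section 2, let Assumptions A, B and C hold, and let $\widehat{\boldsymbol\Omega}_n$ converge a.s. to a positive definite matrix $\boldsymbol\Omega_0$. Let $t_0>0$ be defined as the unique solution of $K(t)=1/2$. Then*

*(i) $\widehat{\mathbf m}_n\to\mathbf m_0$ a.s.;*

*(ii) $\widehat{\boldsymbol\Sigma}_n\to t_0\boldsymbol\Sigma_0$ a.s.;*

*(iii) $t_0=1$ when $F_0=N(\mathbf m_0,\boldsymbol\Sigma_0)$ and the constants satisfy (1).*

**Remark 1.** The equation $K(t)=1/2$ is equation (17) of DYZ. Like the original statement, Theorem 1 presupposes that this equation defines $t_0$ and that the estimator exists. Section 5.3 shows that the first is automatic when $p\ge2$ and $F_0$ has a density. It also shows that the second then holds a.s. for large $n$, if the smallest solution of (2) is used.

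## 5 Proofs

### 5.1 Two Lemmas Needed for the Theorem

**Notation.** Fix $\mathbf u\in U$ and put $k=p(\mathbf u)$. The polynomials of degree at most two on $R^k$ form a finite-dimensional space, which we equip with the norm

$$
\|f\|=\sup_{\mathbf y}\frac{|f(\mathbf y)|}{e(\mathbf y)},\qquad e(\mathbf y)=1+\mathbf y'\mathbf y .
$$

Convergence in this norm is the same as convergence of the coefficients. Set $\rho(t)=0$ for $t<0$, and define

$$
R_{n,\mathbf u}(f)=\frac1{n_{\mathbf u}}\sum_{i\le n:\ \mathbf u_i=\mathbf u}\rho\big(f(\mathbf x_i^{(\mathbf u)})\big),
\qquad
R_{\mathbf u}(f)=E\rho\big(f(\mathbf x_1^{(\mathbf u)})\big).
$$

Both are non-decreasing in $f$. Since $0\le\rho\le1$, dominated convergence justifies every limit taken below inside $R_{\mathbf u}$. Finally, let

$$
Q_{\mathbf u}=\{d(\cdot,\boldsymbol\mu,\mathbf V):\boldsymbol\mu\in R^k,\ |\mathbf V|=1\},
\qquad
q_{0,\mathbf u}=d(\cdot,\mathbf m_0^{(\mathbf u)},\boldsymbol\Sigma_0^{*(\mathbf u)}).
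$$

The quadratic and linear coefficients of $d(\cdot,\boldsymbol\mu,\mathbf V)$ are $\mathbf V^{-1}$ and $-2\mathbf V^{-1}\boldsymbol\mu$. A limit of positive definite matrices of determinant one is again such a matrix. Hence $Q_{\mathbf u}$ is closed, and convergence in $Q_{\mathbf u}$ is equivalent to convergence of $(\boldsymbol\mu,\mathbf V)$.

In the two lemmas we drop the subscript $\mathbf u$. Assumption C then reads

$$
R(aq_0)<R(aq)\qquad\text{for all }a>0\text{ and }q\in Q\setminus\{q_0\}. \tag{5}
$$

In both lemmas, $n$ may tend to infinity along any subsequence of the integers.

**Lemma 1.** *Under Assumption A, there is an event of probability one on which $R_n(f_n)\to R(f)$ for every convergent sequence $f_n\to f$ of polynomials of degree at most two.*

**Proof.** By the strong law and the independence of $\mathbf x_i$ and $\mathbf u_i$, with probability one $R_n(r)\to R(r)$ for all the countably many $r$ with rational coefficients. We work on this event.

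Given a rational $\varepsilon>0$, choose such an $r$ with $\|f-r\|<\varepsilon$. For large $n$ we have

$$
f-2\varepsilon e\ \le\ r-\varepsilon e\ \le\ f_n\ \le\ r+\varepsilon e\ \le\ f+2\varepsilon e .
$$

The polynomials $r\pm\varepsilon e$ have rational coefficients, so every limit point of $R_n(f_n)$ lies between $R(f-2\varepsilon e)$ and $R(f+2\varepsilon e)$. Let $\varepsilon\to0$. ∎

**Lemma 2.** *Let Assumptions A and C hold. On the event of Lemma 1, if $a_n\to a\in(0,\infty)$ and $q_n\in Q$, then*

$$
\liminf R_n(a_nq_n)\ge R(aq_0).
$$

*The inequality is strict if $\inf_n\|q_n-q_0\|>0$.*

**Proof.** Pass to a subsequence along which $R_n(a_nq_n)$ converges to its lower limit $\ell$. If a further subsequence of $q_n$ converges, its limit $q$ belongs to $Q$ and Lemma 1 gives $\ell=R(aq)$. Both claims then follow from (5).

Otherwise $\|q_n\|\to\infty$, and we may assume that $q_n/\|q_n\|\to g$, where $g\ge0$ and $\|g\|=1$. For each $M>0$ we eventually have $a_nq_n\ge Mq_n/\|q_n\|$, so Lemma 1 gives $\ell\ge R(Mg)$. Letting $M\to\infty$ yields $\ell\ge P(g(\mathbf Y)>0)$, where $\mathbf Y=\mathbf x_1^{(\mathbf u)}$. It remains to show that

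$$
R(aq_0)<P(g(\mathbf Y)>0). \tag{6}
$$

If $k=1$, then $q_n(y)=(y-\mu_n)^2$ with $|\mu_n|\to\infty$, so $g\equiv1$. Thus (6) follows from (5) and $R\le1$.

Let $k\ge2$. Every zero of $g$ is a minimum, so it solves the linear system $\nabla g=\mathbf 0$. This system is nontrivial unless $g\equiv1$, which has no zeros. Hence the zeros of $g$, if any, lie in a hyperplane $H$. After a rigid motion we have coordinates $z_1,\dots,z_k$ in which $H=\{z_1=0\}$. The polynomials

$$
h_T=T^{k-1}z_1^2+(z_2^2+\dots+z_k^2)/T,\qquad T>0,
$$

belong to $Q$. As $T\to\infty$, they tend to $0$ on $H$ and to $\infty$ off $H$.

Choose also $q\in Q\setminus\{q_0\}$ with $q\le2q_0$. For example, keep the center and principal axes of $q_0$, double one eigenvalue and halve another. Applying (5) first with $a$ and then with $2a$, we get

$$
R(aq_0)<R(aq)\le R(2aq_0)\le\lim_{T\to\infty}R(2ah_T)=P(\mathbf Y\notin H)\le P(g(\mathbf Y)>0). \tag{7}
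$$

This proves (6). ∎

### 5.2 Proof of Theorem 1 (Consistency of GSE)

With probability one, all observed patterns belong to $U$, and for each $\mathbf u\in U$ the conclusion of Lemma 1 holds together with

$$
w_{n,\mathbf u}:=\frac{n_{\mathbf u}c_{p(\mathbf u)}}{\sum_{\mathbf v\in U}n_{\mathbf v}c_{p(\mathbf v)}}\to w_{\mathbf u}>0,
\qquad
a_{n,\mathbf u}:=\frac1{c_{p(\mathbf u)}|\widehat{\boldsymbol\Omega}_n^{(\mathbf u)}|^{1/p(\mathbf u)}}\to a_{\mathbf u}\in(0,\infty).
$$

Fix such an outcome. The remainder of the argument is deterministic. Grouping the cases by pattern turns (2) into

$$
\sum_{\mathbf u\in U}w_{n,\mathbf u}\,R_{n,\mathbf u}\big(a_{n,\mathbf u}\,d(\cdot,\mathbf m^{(\mathbf u)},\boldsymbol\Sigma^{*(\mathbf u)})/s\big)=\tfrac12, \tag{8}
$$

whose left side is non-increasing in $s$. Since $K$ is non-increasing and $t_0$ is unique, we also have

$$
K(t_0-\varepsilon)>\tfrac12>K(t_0+\varepsilon)\qquad(0<\varepsilon<t_0). \tag{9}
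$$

**Step 1: an upper bound for the scale.** The function

$$
L(s)=\sum_{\mathbf u\in U}w_{\mathbf u}R_{\mathbf u}(a_{\mathbf u}q_{0,\mathbf u}/s)
$$

is continuous, non-increasing and tends to $0$ as $s\to\infty$. The function $K$ has the same form, with other positive constants in place of the $a_{\mathbf u}$. Hence $L(s)\ge K(t_0/2)>1/2$ for small $s$, and $L(s)=1/2$ has a largest solution $s_0>0$.

Let $s>s_0$. By Lemma 1, the left side of (8) at $(\mathbf m_0,\boldsymbol\Sigma_0)$ tends to $L(s)<1/2$. So for large $n$,

$$
S_n^*(\widehat{\mathbf m}_n,\widetilde{\boldsymbol\Sigma}_n)\le S_n^*(\mathbf m_0,\boldsymbol\Sigma_0)<s .
$$

It follows that $s_n:=\max\{s_0,S_n^*(\widehat{\mathbf m}_n,\widetilde{\boldsymbol\Sigma}_n)\}\to s_0$. Writing $q_{n,\mathbf u}=d(\cdot,\widehat{\mathbf m}_n^{(\mathbf u)},\widetilde{\boldsymbol\Sigma}_n^{*(\mathbf u)})$, we get from (8) and monotonicity

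$$
\sum_{\mathbf u\in U}w_{n,\mathbf u}R_{n,\mathbf u}(a_{n,\mathbf u}q_{n,\mathbf u}/s_n)\le\tfrac12
=\sum_{\mathbf u\in U}w_{\mathbf u}R_{\mathbf u}(a_{\mathbf u}q_{0,\mathbf u}/s_0). \tag{10}
$$

**Step 2: convergence within each pattern.** Suppose that, for some $\mathbf v\in U$, a subsequence of $q_{n,\mathbf v}$ stays at a positive distance from $q_{0,\mathbf v}$. Apply Lemma 2 to every pattern along this subsequence. The lower limit of each term on the left of (10) is at least the matching term on the right, and it is strictly larger for $\mathbf v$. This contradicts (10). Therefore

$$
\widehat{\mathbf m}_n^{(\mathbf u)}\to\mathbf m_0^{(\mathbf u)},\qquad
\widetilde{\boldsymbol\Sigma}_n^{*(\mathbf u)}\to\boldsymbol\Sigma_0^{*(\mathbf u)}\qquad(\mathbf u\in U). \tag{11}
$$

By Assumption B every coordinate appears in some pattern, so (i) holds.

**Step 3: shape.** Write $\widetilde{\boldsymbol\Sigma}_n=(\sigma_{n,jl})$ and $\boldsymbol\Sigma_0=(\sigma_{0,jl})$, and normalize so that $\sigma_{n,11}=\sigma_{0,11}$. Then

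$$
\sigma_{n,jl}=\frac{\sigma_{n,jl}}{\sigma_{n,jj}}\cdot\frac{\sigma_{n,jj}}{\sigma_{n,11}}\cdot\sigma_{0,11}.
$$

By Assumption B, each fraction is a ratio of two entries of a single matrix $\widetilde{\boldsymbol\Sigma}_n^{*(\mathbf u)}$, with a diagonal entry in the denominator. By (11) it converges to the same ratio for $\boldsymbol\Sigma_0$. Hence $\widetilde{\boldsymbol\Sigma}_n\to\boldsymbol\Sigma_0$.

**Step 4: size.** Equation (3) is $K_n(t)=1/2$, where

$$
K_n(t)=\sum_{\mathbf u\in U}w_{n,\mathbf u}\,R_{n,\mathbf u}\big(d(\cdot,\widehat{\mathbf m}_n^{(\mathbf u)},\widetilde{\boldsymbol\Sigma}_n^{(\mathbf u)})/(t\,c_{p(\mathbf u)})\big)
$$

is continuous and non-increasing. By (i), Step 3 and Lemma 1, $K_n(t)\to K(t)$ for each $t>0$. So for each $\varepsilon$, the inequalities (9) hold for $K_n$ when $n$ is large. Then (3) has a solution, and all its solutions lie within $\varepsilon$ of $t_0$. Thus $\widehat s_n\to t_0$, which proves (ii).

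Under the conditions of (iii), every expectation in (4) equals $1/2$ at $t=1$, by (1). Hence $t_0=1$. ∎

### 5.3 Existence of $t_0$ and of GSE

This subsection justifies Remark 1. It is not used in the proof of Theorem 1.

**The constant $t_0$.** Let $p\ge2$ and let A–C hold. Some $\mathbf u\in U$ has $p(\mathbf u)\ge2$. For this pattern, the first two inequalities in (7) remain valid with any $\gamma>1$ in place of $2$, so $K$ is strictly decreasing. It is also continuous, with

$$
K(0+)=\sum_{\mathbf u\in U}w_{\mathbf u}P(\mathbf x_1^{(\mathbf u)}\ne\mathbf m_0^{(\mathbf u)}),\qquad K(\infty)=0 .
$$

Thus $K(t)=1/2$ has at most one solution, and it has one exactly when $K(0+)>1/2$. If $F_0$ has a density, then $K(0+)=1$.

**The estimator.** Assume the hypotheses of Theorem 1 and use the smallest solution of (2). For $s>0$, the set $\{S_n^*\le s\}$ is the closed set on which the left side of (8) is at most $1/2$. Hence $S_n^*$ is lower semicontinuous. Let

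$$
\Theta_n=\{(\mathbf m,\boldsymbol\Sigma):\ \sigma_{11}=\sigma_{0,11},\ S_n^*(\mathbf m,\boldsymbol\Sigma)\le S_n^*(\mathbf m_0,\boldsymbol\Sigma_0)\}.
$$

Steps 1–3 apply to every sequence of points chosen from the sets $\Theta_n$, so these sets shrink to $(\mathbf m_0,\boldsymbol\Sigma_0)$. They are therefore compact for large $n$, and $S_n^*$ attains its minimum. Step 4 then provides a solution of (3).

Along any such sequence the left side of (8) tends to $L(s)$, which exceeds $1/2$ for small $s$. So the minimum is eventually positive, and the convention $S_n^*=0$ is never invoked for large $n$.
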